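# The limits of diversity-induced resonance in electrically coupled neurons locked to a periodic signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much diversity can improve the response of electrically coupled FitzHugh–Nagumo neurons to a signal of amplitude $A$ and frequency $\omega$. We use the model and parameter values of Pérez, Mirasso, Toral and Gunton, and consider responses that have the period of the signal. There is a cutoff frequency, common to all symmetric networks and all distributions of excitability. Above it, the spectral amplification $\eta$ obeys an explicit bound that identical neurons already attain as $A\to0$. In a band just below it, designed diversity in a large globally coupled ensemble gives $\eta$ its largest possible order, $A^{-2}$, as $A\to0$. In the same band, stable responses of globally coupled identical neurons keep $\eta$ bounded, however their excitability is tuned. At the cutoff, for weak signals and the original mean excitability, the best $\eta$ attainable with diversity at most $\sigma$ is of order $\min\{\sigma^{20/9}A^{-4/3},A^{-8/5}\}$, provided $\sigma$ exceeds a fixed constant.

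## I. Introduction

The cells of a tissue are never identical, and their differences can help them act together. Cartwright [1] showed that heterogeneous excitable units can oscillate collectively although each is silent on its own. Tessone et al. [2] found that an intermediate amount of diversity amplifies a weak periodic signal. Pérez et al. [3] examined this diversity-induced resonance for FitzHugh–Nagumo (FHN) neurons with Gaussian diversity, using simulations and an approximate order parameter expansion. Their largest responses occurred with electrical coupling, for signals close to the firing frequency of an isolated neuron.

Later work showed that the shape of the distribution affects the collective dynamics [4,5]. It also showed that a diverse FHN network can be more active than a homogeneous oscillatory one [6]. In other models, heterogeneity can outperform the best homogeneous choice for linear stability [7], and can increase the response of a feedforward pair [8]. To our knowledge, the largest amplification that diversity can produce in the model of [3] has not been determined. Nor has it been shown that diversity achieves anything there that could not be obtained by retuning identical neurons.

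In this paper we address both questions for symmetric electrical coupling and responses with the period of the signal. We prove upper bounds for all such networks and all distributions. For weak signals, we show that they have the right order at every frequency above that of an isolated neuron at the center of its oscillatory range. Below that frequency we prove only the upper bound.

Several ingredients are classical. The bounds start from a forced network version of Groszkowski's relation between frequency and harmonic content [9]. The construction loads a group of neurons with nearly passive cells. Kepler, Marder and Abbott [10] showed that such a load can change the frequency of an oscillator, and the mean-field theory of [2] already describes diversity as a reduction of gain. The locking mechanism is Adler's [11], and $\eta\sim A^{-4/3}$ is the familiar cube-root response at a Hopf bifurcation [12]. What we add are the bounds over all ensembles, the sharp dependence on diversity at the cutoff, and the separation from identical neurons.

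Section II describes the model and Section III states the results. Section IV proves the bounds and Section V constructs the optimal ensembles. Section VI contains the conclusions.

## II. FitzHugh–Nagumo model

### A. Dynamical equations

The neuron of [3] is
$$\epsilon\dot x=x(1-x)(x-b)-y+d,\qquad \dot y=x-cy+a,$$
with $\epsilon=0.01$, $b=0.5$, $c=4.6$ and $d=0.1$. Put $u=x-\frac12$, $v=y-d$, $\alpha=a+0.04$ and $\mu=\frac14$. Then
$$\epsilon\dot u=\mu u-u^3-v,\qquad \dot v=u-cv+\alpha .$$
We define
$$r=\mu-\epsilon c=0.204,\qquad \omega_0^2=\epsilon^{-1}-c^2=78.84 .$$
Since $cr=0.9384$ and $\epsilon\omega_0^2=0.7884$, we have
$$\tfrac56\,cr<\epsilon\omega_0^2<2cr. \tag{1}$$
Eliminating $v$ gives
$$\epsilon\ddot u+(3u^2-r)\dot u+(\epsilon\omega_0^2-cr)u+cu^3+\alpha=0. \tag{2}$$
Hopf bifurcations of frequency $\omega_0$ occur at the equilibria with $3u^2=r$, where $|\alpha|\approx0.042$. For larger $|\alpha|$ the equilibrium is unique and stable, and we call the neuron *excitable*. This includes the value $a=0.06$ used in [3].

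At $\alpha=0$ the neuron has a unique, attracting limit cycle (Lemma 2 below). We denote its angular frequency by $\omega_*$. Let $\omega_{\max}\ge\omega_*$ be the supremum, over all $\alpha$, of the frequencies of cycles of (2) whose nontrivial multiplier is at most one. For orientation, [3] reports firing frequencies near $0.9$, whereas $\omega_0/2\pi\approx1.41$. No simulation result enters the proofs.

### B. Coupling and external signal

The ensemble consists of $N$ neurons obeying
$$\epsilon\dot u_j=\mu u_j-u_j^3-v_j-(Lu)_j,\qquad \dot v_j=u_j-cv_j+\alpha_j+A\sin\omega t, \tag{3}$$
where $(Lu)_j=\sum_lK_{jl}(u_j-u_l)$. A *network* is any choice of $K_{jl}=K_{lj}\ge0$ with $\sum_lK_{jl}\le K=0.6$. Thus $L$ is symmetric and $0\le L\le2K$. The electrical networks of [3] are included, and global coupling means $K_{jl}=K/(N-1)$ for $j\ne l$.

The $a_j=\alpha_j-0.04$ are arbitrary. Their mean is $\bar a$, and their standard deviation $\sigma$ is the *diversity*.

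A *locked response* is a solution of (3) with period $T=2\pi/\omega$. It is *stable* if no Floquet multiplier lies outside the unit circle, and *attracting* if all lie strictly inside. Writing $\langle\cdot\rangle$ for time averages and a bar for population averages, its spectral amplification is
$$\eta=\frac{4R^2}{A^2},\qquad R=\big|\langle e^{-i\omega t}\,\bar u\rangle\big| .$$
The letter $C$ denotes positive constants that depend only on the fixed model parameters.

## III. Results

### 1. Diverse neurons

**Theorem 1.** *Every locked response, stable or not, of any network with any values $a_j$ satisfies the following.*

*(a) If $\omega>\omega_0$ and $A>0$, then*
$$\eta\le\eta_c(\omega):=\frac{c^2+\omega^2}{\epsilon^2\omega^2(\omega^2-\omega_0^2)^2}.$$

*(b) If $\omega\le\omega_0$ and $0<A\le1$, then*
$$\eta\le C\big[(\omega_0-\omega)^{1/2}A^{-2}+A^{-8/5}\big].$$

*(c) If $\omega=\omega_0$ and $0<A\le1$, then also*
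$$\eta\le C(1+|\bar a|+\sigma)^{20/9}A^{-4/3}.$$

For example, no locked response at $T=0.5$ has $\eta>1.82$.

To attain (b) and (c), we leave most neurons of the homogeneous ensemble of [3] unchanged. A *three-group ensemble* is a finite, globally coupled ensemble in which the $a_j$ take three values, more than half equal $0.06$, the mean is $0.06$, and every neuron is excitable.

**Theorem 2.** *(a) For each $\omega\in(\omega_*,\omega_0)$ there are $\sigma(\omega),A(\omega)>0$ with the following property. For every $0<A\le A(\omega)$, some three-group ensemble of diversity at most $\sigma(\omega)$ has an attracting locked response with*
$$\eta\ge C^{-1}(\omega_0-\omega)^{1/2}A^{-2}.$$

*(b) Let $\omega=\omega_0$. There are $\sigma_0,A_0>0$ such that, for all $\sigma\ge\sigma_0$ and $0<A\le A_0$, some three-group ensemble of diversity at most $\sigma$ has an attracting locked response with*
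$$\eta\ge C^{-1}\min\{\sigma^{20/9}A^{-4/3},\,A^{-8/5}\}.$$

The ensembles, including their size, may depend on $A$.

Together, the two theorems determine the optimum at the cutoff up to a constant factor, for $\bar a=0.06$, $\sigma\ge\sigma_0$ and $A\le A_0$. It grows with the permitted diversity until $\sigma$ is of order $A^{-3/25}$, and then saturates.

### 2. Identical neurons

Consider identical neurons on a network for which the second smallest eigenvalue of $L$ exceeds $\mu$. Global coupling has this property. Let $\eta_{\rm id}(\omega,A)$ be the supremum of $\eta$ over all stable locked responses and all common values of $a$.

**Theorem 3.** *We have $\omega_{\max}<\omega_0$. Moreover:*

*(a) If $\max\{\omega_{\max},\omega_0/2\}<\omega<\omega_0$, then $\limsup_{A\to0}\eta_{\rm id}\le[\epsilon(\omega_0^2-\omega^2)]^{-2}$.*

*(b) If $\omega=\omega_0$ and $0<A\le1$, then $\eta_{\rm id}\le CA^{-4/3}$.*

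*(c) If $\omega>\omega_0$, then $\lim_{A\to0}\eta_{\rm id}=\eta_c(\omega)$.*

For global coupling and $A\to0$, the best stable locked responses therefore compare as follows.

| Signal frequency | Identical neurons | Arbitrary diversity |
|---|---|---|
| Band of Theorem 3(a) | bounded | of order $A^{-2}$ |
| $\omega=\omega_0$ | $O(A^{-4/3})$ | of order $A^{-8/5}$ |
| $\omega>\omega_0$ | tends to $\eta_c(\omega)$ | tends to $\eta_c(\omega)$ |

## IV. Harmonic expansion

### A. Two balance relations

Write a locked response as $u=\sum_k\hat u_ke^{ik\omega t}$. Put $\|\hat u_k\|^2=\overline{|\hat u_k|^2}$, and let $U_1$ be the population average of $\hat u_1$, so that $R=|U_1|$. Eliminating $v$ from (3) gives, for $k\ge1$,
$$\big(Z(k\omega)-\mu+L\big)\hat u_k+\widehat{(u^3)}_k=J\,\delta_{k1}\mathbf 1, \tag{4}$$
where
$$Z(\Omega)=i\epsilon\Omega+\frac1{c+i\Omega},\qquad J=\frac{iA}{2(c+i\omega)} .$$
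Direct calculation gives
$$\operatorname{Re}Z=\frac{c}{c^2+\Omega^2},\qquad \operatorname{Im}Z=\frac{\epsilon\Omega(\Omega^2-\omega_0^2)}{c^2+\Omega^2},\qquad Z-\epsilon c=\frac{\epsilon(\omega_0^2-\Omega^2)}{c+i\Omega}. \tag{5}$$

Multiply (4) by $k\hat u_k^*$, average over the population, take imaginary parts and sum over $k$. The coupling drops out because $L$ is symmetric. The cubic term drops out because $\langle u_j^3\dot u_j\rangle=0$. We obtain
$$\sum_{k\ge1}k\operatorname{Im}Z(k\omega)\,\|\hat u_k\|^2=\operatorname{Im}(JU_1^*). \tag{6}$$
Neither the network nor the $a_j$ appear in this relation.

For the second relation, define for each neuron
$$m=\langle u\rangle,\qquad w=u-m,\qquad s=\langle w^2\rangle^{1/2},\qquad \ell=\langle u^4\rangle^{1/4},$$
and put $V=\overline{s^2}$. Then $|m|,s\le\ell$ and $2R^2\le V$. Repeating the calculation with real parts, and without the factor $k$, gives
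$$\overline{\langle wu^3\rangle}\le\mu V+AR/c. \tag{7}$$

We have $\langle wu^3\rangle=\langle w^2(u^2+um+m^2)\rangle$. The expression in parentheses is at least $3m^2/4$ and at least $w^2/4$. Hence
$$\ell^2s^2\le2m^2s^2+2\langle w^4\rangle\le11\langle wu^3\rangle,$$
and (7) yields
$$\overline{\ell^2s^2}\le3V+3AR. \tag{8}$$
Since $V^2\le\overline{\ell^2s^2}$ and $R\le\sqrt V$, it follows that $V\le C$ whenever $A\le1$.

We also need to know that a neuron cannot oscillate without generating higher harmonics. Let $\Pi$ be the projection onto the harmonics $|k|\ge2$.

**Lemma 1.** *For a continuous periodic function $u$, put $e=\sup|\Pi u|+\langle(\Pi(u^3))^2\rangle^{1/2}$. Then*
$$\ell s^2\le C(1+\ell^2)\,e .$$

*Proof.* Write $u=u_0+q$, where $q=\Pi u$ and $u_0=m+\rho\cos(\omega t+\theta)$ with $0\le\rho\le\sqrt2\,\ell$. The second and third harmonics of $u_0^3$ have amplitudes $\frac32|m|\rho^2$ and $\frac14\rho^3$. They differ from those of $u^3$ by at most $2\langle|u^3-u_0^3|\rangle\le C\ell^2e$. Therefore
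$$(|m|+\rho)\rho^2\le C(1+\ell^2)e.$$
Now use $\ell\le|m|+\rho+e$, together with $s^2=\rho^2/2+\langle q^2\rangle$ and $\langle q^2\rangle\le\ell e$. ∎

### B. Proof of Theorem 1

(a) For $\omega>\omega_0$, every term on the left of (6) is nonnegative. Thus $\operatorname{Im}Z(\omega)R^2\le|J|R$, which is the stated bound.

(b) We prove, for $0\le A\le1$, that
$$V\le C\big[(\omega_0-\omega)^{1/2}+A^{2/5}\big]. \tag{9}$$
This suffices because $\eta\le2V/A^2$. For $\omega\le2\omega_0/3$, it follows from $V\le C$.

For $2\omega_0/3\le\omega\le\omega_0$, equation (5) gives $\operatorname{Im}Z(k\omega)\ge k/C$ for $k\ge2$, and $|\operatorname{Im}Z(\omega)|\le C(\omega_0-\omega)$. By (6),
$$\sum_{k\ge2}k^2\|\hat u_k\|^2\le CD,\qquad D:=(\omega_0-\omega)V+AR .$$
By Cauchy–Schwarz, this sum controls the population average of $\sup|\Pi u|^2$. It also controls that of $\langle(\Pi(u^3))^2\rangle$, by (4) and $\|Z(k\omega)-\mu+L\|\le Ck$. Hence
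$$\overline{e^2}\le CD. \tag{10}$$

By (8), the neurons with $\ell\ge3$ contribute at most $(V+AR)/3$ to $V$. For the others, Lemma 1 gives $s^3\le\ell s^2\le Ce$. Jensen's inequality and (10) now give
$$V\le CD^{1/3}+AR/2.$$
Since $AR\le D\le C$, we conclude that
$$V^3\le CD\le C\big[(\omega_0-\omega)V+A\sqrt V\big],$$
which implies (9).

(c) We have $Z(\omega_0)=\epsilon c$. Averaging the $k=1$ equation of (4) over the population therefore gives
$$rR\le|J|+\overline{\big|\widehat{(u^3)}_1\big|}.$$
For each neuron, Cauchy–Schwarz and Lemma 1 give
$$\big|\widehat{(u^3)}_1\big|\le\langle|u^3-m^3|\rangle\le3\ell^2s\le C(1+\ell)^{5/2}e^{1/2}.$$
Put $M^4=\overline{(1+\ell)^4}$. Hölder's inequality with exponents $4/3$ and $4$, followed by (10), yields
$$R\le CA+CM^{5/2}(AR)^{1/4}.$$
Consequently
$$\eta\le CM^{20/3}A^{-4/3}. \tag{11}$$

It remains to bound $M$. The time average of (3) is
$$(c^{-1}-\mu+L)m+\langle u^3\rangle=-\alpha/c. \tag{12}$$
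Multiply by $m$, average over the population and add (7). With $Y^4=\overline{\ell^4}$, this gives
$$Y^4\le\mu Y^2+C(1+|\bar a|+\sigma)Y.$$
Thus $M\le1+Y\le C(1+|\bar a|+\sigma)^{1/3}$, and (11) proves (c). ∎

### C. Proof of Theorem 3

Let $P$ subtract the population average, and let $\lambda_2>\mu$ be the second smallest eigenvalue of $L$. For identical neurons, monotonicity of $u^3$ gives
$$\tfrac12\tfrac{d}{dt}\big(\epsilon\|Pu\|^2+\|Pv\|^2\big)\le(\mu-\lambda_2)\|Pu\|^2-c\|Pv\|^2 .$$
Every locked response is therefore synchronous, and perturbations transverse to synchrony decay. It suffices to study one neuron.

We use two facts about its periodic solutions. First, stability implies
$$\langle3u^2-r\rangle\ge0, \tag{13}$$
by Liouville's formula. Second, if $\ell$ is bounded, then so is $\alpha$, by (12). For $A\le1$ the solutions then lie in a fixed compact set, because $\epsilon u^2+v^2$ decreases outside a large ball. Such families have uniformly convergent subsequences when their periods converge.

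*The inequality $\omega_{\max}<\omega_0$.* By (6) and (9) with $A=0$, every cycle has frequency below $\omega_0$. Suppose that the frequencies of stable cycles tend to $\omega_0$. They have $\ell^2\le3$ by (8), and $V\to0$ by (9). A subsequence therefore shrinks to an equilibrium $m$.

Multiplying (2) by $\dot u$ gives $\langle(3u^2-r)\dot u^2\rangle=0$. So $3u^2-r$ vanishes somewhere on each cycle, and $3m^2=r$. The limit is a Hopf point, at which the eigenvalues cross transversally as $\alpha$ varies.

For an equation
$$\ddot w+(f_1w+f_2w^2)\dot w+g_1w+g_2w^2+g_3w^3=0,\qquad g_1>0,$$
the standard formula [13] gives the first Lyapunov coefficient the sign of $f_1g_2-f_2g_1$. In our case
$$\epsilon^2(f_1g_2-f_2g_1)=18cm^2-3\epsilon\omega_0^2=3(2cr-\epsilon\omega_0^2)>0$$
by (1). The bifurcation is subcritical, so all nearby cycles have a multiplier greater than one. This is a contradiction.

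(a) Take stable responses with $A\to0$. By (8),
$$\frac RA\le\frac{3}{2(\ell^2-3)}\qquad\text{whenever }\ell^2>3. \tag{14}$$
We may therefore assume that $\ell$ is bounded. A subsequence then converges to a $T$-periodic solution of (2) satisfying (13). A nonconstant limit would be a stable cycle of frequency at least $\omega>\omega_{\max}$. Hence the limit is an equilibrium $m$ with $3m^2\ge r$.

Its eigenvalues have negative real part or equal $\pm i\omega_0$. Since $1<\omega_0/\omega<2$, the linearization has no nonzero $T$-periodic solution. The implicit function theorem and (4) give
$$\eta\longrightarrow\frac1{(c^2+\omega^2)\,|Z(\omega)-\mu+3m^2|^2}. \tag{15}$$
Here $\mu-3m^2\le\epsilon c<\operatorname{Re}Z(\omega)$, so the last modulus is at least $|Z(\omega)-\epsilon c|$. Equation (5) completes the proof.

(b) Use (14) if $\ell\ge3$, and (11) otherwise.

(c) Choose $\alpha$ so that an equilibrium satisfies $\mu-3m^2=\operatorname{Re}Z(\omega)$. This number is less than $\epsilon c$, so the equilibrium is hyperbolic and attracting. The response that continues it satisfies (15), and the limit equals $\eta_c(\omega)$. Theorem 1(a) gives the opposite inequality. ∎

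## V. Three-group reduction

### A. The ensemble

Consider three synchronous groups $j=0,+,-$ with real population fractions $p_j$ and coupling $K(\bar u-u_j)$. Relations (4) and (6) hold with averages weighted by $p_j$.

It is enough to construct an attracting response of this system. For fixed $A$, such a response persists when we replace the $p_j$ by nearby fractions $N_j/N$ and $K$ by $KN/(N-1)$, with $N$ large. It also persists when we adjust $\alpha_+$ slightly to restore the mean. Differences within a group decay exponentially, because
$$\tfrac12\tfrac d{dt}\big[\epsilon(u_j-u_l)^2+(v_j-v_l)^2\big]\le(\mu-K)(u_j-u_l)^2-c(v_j-v_l)^2 .$$
The response is therefore attracting in the full finite ensemble.

Let $\lambda$ range over a compact subset of $[-0.05,r)$, and put $p=(r-\lambda)/K\in(0,\frac12)$. For small $\delta>0$, set
$$p_0=1-p,\qquad p_\pm=\tfrac p2(1\pm\tau\delta),\qquad m_0=0,\qquad m_\pm=\pm\delta^{-1}+\beta .$$
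We make the potentials $m_j$ an unforced equilibrium by choosing
$$\alpha_j=c\big[\mu m_j-m_j^3+K(\bar m-m_j)\big]-m_j .$$
Here
$$\bar m=p(\tau+\beta),\qquad \overline{m^3}=p\big[(\tau+3\beta)\delta^{-2}+\beta^3+3\tau\beta^2\big].$$
The requirements $\alpha_0=\bar\alpha=0.1$ thus take the form
$$\tau+\beta=\frac{0.1}{cKp},\qquad \tau+3\beta=\delta^2H(\tau,\beta,1/p),$$
where $H$ is a polynomial. The implicit function theorem gives $\tau$ and $\beta$ as smooth functions of $(\lambda,\delta)$ near $\delta=0$.

As $\delta\to0$, we have $\alpha_\pm\sim\mp c\delta^{-3}$. For small $\delta$, all neurons are therefore excitable and the diversity is less than $c\delta^{-3}$.

Let $(w_j,z_j)$ be the deviations of $(u_j,v_j)$ from this equilibrium, and put $W=\sum_jp_jw_j$. Then
$$\begin{aligned}\epsilon\dot w_j&=(\mu-3m_j^2)w_j-3m_jw_j^2-w_j^3-z_j+K(W-w_j),\\ \dot z_j&=w_j-cz_j+A\sin\omega t .\end{aligned}\tag{16}$$
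We make the system autonomous by adding the variable $S=Ae^{i\omega t}$. After multiplication by $\delta^2$, the equations for $w_\pm$ read
$$\epsilon\delta^2\dot w_\pm=-3w_\pm+O(\delta),$$
with a right side that is smooth at $\delta=0$.

Fenichel's theorem [14] states that a compact, normally attracting manifold of equilibria of the fast system persists as a locally invariant attracting manifold. It has any prescribed finite smoothness, jointly in variables and parameters. Applied to $w_\pm=0$, it gives a manifold on which $w_\pm=O(\delta)$. The resulting *slow system* for $(w_0,z_0,z_+,z_-)$ is smooth up to $\delta=0$.

At $\delta=0$, the variables $z_\pm$ decouple and relax at rate $c$. The central group, $w=w_0$, becomes a neuron with $\alpha=0$ and with $\mu$ reduced to $\mu-Kp=\epsilon c+\lambda$:
$$\epsilon\ddot w+F(w)\dot w+g(w)=-A\sin\omega t, \tag{17}$$
$$F=3w^2-\lambda,\qquad g=(\epsilon\omega_0^2-c\lambda)w+cw^3 .$$

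Equivalently, $\epsilon(\ddot w+\omega_0^2w)+(\frac d{dt}+c)(w^3-\lambda w)=-A\sin\omega t$. Put $w=\zeta+\zeta^*$ and $\dot w=i\omega_0(\zeta-\zeta^*)$. At $\omega=\omega_0$, the leading resonant terms are
$$\dot\zeta=i\omega_0\zeta+\gamma(\lambda-3|\zeta|^2)\zeta+\frac{Ae^{i\omega_0t}}{4\epsilon\omega_0},\qquad \gamma=\frac{1-ic/\omega_0}{2\epsilon}. \tag{18}$$
Since $\operatorname{Re}\gamma>0$, the Hopf bifurcation at $\lambda=0$ is supercritical.

### B. The effective neuron

**Lemma 2.** *For $A=0$ and $0<\lambda\le r$, equation (17) has exactly one cycle $\Gamma_\lambda$, which is hyperbolic and attracting. Its frequency $\Omega(\lambda)$ is continuous and tends to $\omega_0$ as $\lambda\to0$. Its first harmonic is nonzero and satisfies*
$$|\hat w_1|^4\ge(\omega_0-\Omega(\lambda))/C .$$
*The nonzero periodic solutions of the adjoint equation $\epsilon\ddot Q-F(w)\dot Q+g'(w)Q=0$ also have a nonzero first harmonic.*

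*Proof.* We adapt a classical energy argument for van der Pol's equation. The function
$$G(w)=\tfrac1{12}F(w)\big(2\epsilon\omega_0^2-\tfrac53c\lambda+cw^2\big)$$
satisfies $G'=g$, and by (1) it has the sign of $F$. For $E=\epsilon\dot w^2/2+G(w)$, we have $\dot E=-F\dot w^2$, and hence
$$\epsilon\dot E+2FE=2FG\ge0. \tag{19}$$
Thus $\{E>0\}$ is forward invariant. By (1), all equilibria have $w^2<\lambda/6$, so they lie in $\{E<0\}$. Forward orbits are bounded, as for the original neuron. The Poincaré–Bendixson theorem gives a cycle.

Every cycle has $\langle F\dot w^2\rangle=0$. It therefore visits $\{F>0\}$, and so lies in $\{E>0\}$. Dividing (19) by $E$ and averaging gives $\langle F\rangle=\langle FG/E\rangle>0$. Every cycle is thus hyperbolic and attracting.

Each cycle surrounds an equilibrium, and hence the whole connected set $\{E\le0\}$. Two cycles would bound an annulus without equilibria. A nonperiodic backward orbit in this annulus would approach an attracting cycle, which is impossible. This proves uniqueness.

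Continuity in $\lambda$ follows from uniqueness and hyperbolicity. For small $\lambda$, the cycle is the Hopf cycle of (18), so $\Omega\to\omega_0$. Uniqueness also gives the symmetry $w(t+\pi/\Omega)=-w(t)$.

On the cycle, $\dot w=0$ forces $3w^2>\lambda$, where $wg(w)>0$. The two corresponding half-lines are transversals, and the cycle crosses each once. So $\dot w$ has exactly two zeros per period, which are simple and half a period apart. If $t_0$ is one of them, then $\dot w(t)\sin\Omega(t-t_0)$ has constant sign. Hence $\hat w_1\ne0$.

The function $Q\exp(-\epsilon^{-1}\int F\,dt)$ solves the variational equation. It decays, so it is independent of $\dot w$. By Sturm's separation theorem, $Q$ has exactly one simple zero in each half period. The adjoint equation has coefficients of period $\pi/\Omega$, and its periodic solution is unique up to a factor. Thus $Q(t+\pi/\Omega)=-Q(t)$, and the same argument gives $\hat Q_1\ne0$.

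Finally, a small cycle of amplitude $\rho$ has no even harmonics, and its harmonics $k\ge3$ satisfy $\sum k^2|\hat w_k|^2=O(\rho^6)$. Relation (6), which does not involve $\mu$, gives $\omega_0-\Omega=O(\rho^4)$. This proves the bound on $\hat w_1$ near $\lambda=0$. Continuity proves it elsewhere. ∎

### C. Proof of Theorem 2(a)

We use Malkin's theorem [15] in the following form. Suppose that a hyperbolic attracting cycle of period $T$ is perturbed by a $T$-periodic field of size $A$. Average the first-order perturbation against the periodic adjoint solution, as a function of the phase shift. If this function has simple zeros of both slopes, then for small $A$ there is an attracting $T$-periodic solution, which converges to a translate of the cycle as $A\to0$.

Since $\Omega(r)=\omega_*$, we can choose $0<\lambda'<\lambda''<r$ with $\Omega(\lambda')>\omega>\Omega(\lambda'')$. For small $\delta$, the cycles $\Gamma_\lambda$ persist in the slow system, uniformly for $\lambda\in[\lambda',\lambda'']$. By the intermediate value theorem, one of them has frequency exactly $\omega$.

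At $\delta=0$, Malkin's function is proportional to $\langle Q(t)\sin(\Omega t+\theta)\rangle$. By Lemma 2 this is a nonzero sinusoid in $\theta$, so its simple zeros persist for small $\delta$. Moreover, $W\to(1-p)w$ as $\delta\to0$.

Fix a sufficiently small $\delta$, depending only on $\omega$. For all small $A$, Malkin's theorem and Lemma 2 then give an attracting locked response with $R^2\ge(\omega_0-\omega)^{1/2}/C$. ∎

### D. Proof of Theorem 2(b)

Let $\omega=\omega_0$, and let $\lambda$, $\delta$ and $A$ be small. At $\lambda=\delta=0$, the only noncritical directions of the slow system are $z_\pm$, with eigenvalue $-c$. We apply the center manifold theorem [13], with $S$, $\lambda$ and $\delta$ among the variables. This gives an attracting manifold carrying a planar system driven by $S$, which is (17) when $\delta=0$.

Put its unforced part in Hopf normal form through order six. Remove the counter-rotating part of the forcing by a shift of size $O(A)$. The result is
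$$\dot\zeta=\big(i\omega_0+\Psi(|\zeta|^2)\big)\zeta+\kappa Ae^{i\omega_0t}+\mathcal R(\zeta,t), \tag{20}$$
where $\mathcal R$ is $T$-periodic and, uniformly in $(\lambda,\delta)$,
$$|\mathcal R|\le C(|\zeta|^7+A|\zeta|+A^2),\qquad |D_\zeta\mathcal R|\le C(|\zeta|^6+A).$$
The polynomial $\Psi$ and the number $\kappa$ depend smoothly on $(\lambda,\delta)$. By (18), $\kappa$ is bounded away from zero, and at $\delta=0$ we have $\Psi(y)=\gamma(\lambda-3y)+O(\lambda^2+y^2)$.

For small $\rho$, the implicit function theorem gives $\lambda=\lambda(\rho^2,\delta)$ with $\operatorname{Re}\Psi(\rho^2)=0$. The detuning $\Delta=-\operatorname{Im}\Psi(\rho^2)$ is then a smooth function of $(\rho^2,\delta)$.

*Step 1: the detuning.* We claim that
$$|\Delta|\le C(\delta^{10}\rho^2+\rho^4). \tag{21}$$

Take $A=0$. An annulus $\big||\zeta|-\rho\big|\le C\rho^5$ is forward invariant for (20). It contains a cycle of frequency $\Omega=\omega_0-\Delta+O(\rho^6)$, on which $\zeta=\rho e^{i\Omega t}+O(\rho^5)$ in $C^1$. The $w_j$ are smooth functions of $\zeta$ that vanish at zero. Consequently $\|\hat w_1\|$ is comparable to $\rho$, and $\sum_{k\ge3}k^2\|\hat w_k\|^2=O(\rho^6)$.

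Fix $\delta>0$ and let $\rho\to0$, writing $O_\delta$ for bounds that may depend on $\delta$. The harmonics of (16) obey
$$\big(Z(k\Omega)-\mu+3m_j^2+K\big)\hat w_{k,j}-K\hat W_k=-\widehat{(3m_jw_j^2+w_j^3)}_k .$$
For $k=1$, this gives $|\hat w_{1,\pm}|\le C\delta^2\rho+O_\delta(\rho^2)$.

For $k=2$, the right side is $-3m_j\hat w_{1,j}^2+O_\delta(\rho^3)$. Up to $O_\delta(\rho^3)$, it vanishes for $j=0$ and is at most $C\delta^3\rho^2$ in modulus for $j=\pm$. Multiply the two outer equations by $\delta^2$. As $\delta\to0$, the matrix of the system tends to a triangular matrix, which is invertible because $\operatorname{Im}Z(2\Omega)\ne0$. Therefore
$$\|\hat w_2\|\le C\delta^5\rho^2+O_\delta(\rho^3).$$

Relation (6) now gives $|\Delta|\le C\delta^{10}\rho^2+O_\delta(\rho^4)$. Thus $\Delta$ vanishes at $\rho=0$, and its derivative with respect to $\rho^2$ there is at most $C\delta^{10}$ in modulus. Its second derivative is bounded uniformly in $\delta$, so Taylor's theorem proves (21).

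*Step 2: locking.* Given $A$ and $\delta$, define $\rho$ and $h$ by
$$A=\Lambda(\delta^{10}\rho^3+\rho^5),\qquad h=|\kappa|A/\rho. \tag{22}$$
By (21), we can fix the constant $\Lambda$ so that $|\Delta|\le h/2$. Below, $o(\cdot)$ refers to $(A,\delta)\to(0,0)$. In this limit $\rho\to0$ and $h/\rho^2\to0$.

Put $\zeta=\rho\exp(i\omega_0t+\chi+i\theta)$. For $|\chi|\le1$, equation (20) becomes
$$\dot\chi+i\dot\theta=\Psi(\rho^2e^{2\chi})+\frac{\kappa A}{\rho}e^{-\chi-i\theta}+o(h).$$
The remainder and its derivatives in $(\chi,\theta)$ are $O(\rho^6+A)=o(h)$.

Write $2\Psi'(\rho^2)=-(k_1+ik_2)$, so that $k_1\to6\operatorname{Re}\gamma>0$. Set $\phi=\theta-(k_2/k_1)\chi-\phi_0$. For a suitable constant $\phi_0$,
$$\begin{aligned}\dot\chi&=-k_1\rho^2\chi+O(\rho^2\chi^2+h),\\ \dot\phi&=-\Delta-h_1\sin\phi+O(\rho^2\chi^2+h|\chi|)+o(h),\end{aligned}$$
where $h_1=h(1+k_2^2/k_1^2)^{1/2}\ge h$.

Fix a large constant $B$. For small $A$ and $\delta$, the vector field points into the rectangle
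$$|\chi|\le Bh/\rho^2,\qquad|\phi|\le\pi/4,$$
since $\rho^2\chi^2=o(h)$ there and $\sin(\pi/4)>1/2$. In this rectangle its Jacobian is
$$\begin{pmatrix}-k_1\rho^2+O(h)&O(h)\\ O(h)&-h_1\cos\phi+o(h)\end{pmatrix}.$$
The symmetric part is negative definite, because $h=o(\rho^2)$. The period map is therefore a contraction of the rectangle, and its fixed point is an attracting locked response.

*Step 3: the amplification.* Along this response, $\chi$ and $\theta$ vary by $o(1)$ over a period, and $W=(1-p)(\zeta+\zeta^*)+o(\rho)$. Hence $R=(1-p+o(1))\rho\ge\rho/2$. By (22),
$$\eta\ge\frac{\rho^2}{A^2}\ge C^{-1}\min\{\delta^{-20/3}A^{-4/3},\,A^{-8/5}\}.$$
Taking $\delta=(c/\sigma)^{1/3}$ completes the proof. ∎

## VI. Conclusions

We have determined the order of the largest locked response of electrically coupled FHN neurons to weak signals at all frequencies above $\omega_*$. Diversity can carry the resonance beyond the fastest stable firing of an isolated neuron, as far as $\omega_0$. Above $\omega_0$, it cannot improve on the weak-signal amplification of optimally tuned identical neurons.

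The mechanism is as follows. By (6), higher harmonics lower the frequency of an oscillation, so a rhythm near $\omega_0$ must be small and nearly sinusoidal. Synchronous identical neurons have such rhythms only near a subcritical Hopf point, where they are unstable. In the three-group ensemble, the outer groups center the others on the inflection point of the cubic and absorb their excess gain. This stabilizes the small oscillation and suppresses its second harmonic. The residual second harmonic gives the factor $\sigma^{20/9}$, and the third harmonic, which remains, gives the limit $A^{-8/5}$.

The results do not cover chemical synapses or responses without the period of the signal. The constructions are asymptotic: they use large ensembles and large diversity, establish local attraction, and give no numerical value at the amplitude $A=0.05$ of [3]. Whether attracting locked responses of order $A^{-2}$ exist at every frequency below $\omega_*$ remains open.
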